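# Global coercivity of the Kohn–Vogelius functional for hydrostatic free surface problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasumba proposed three cost functionals for the Stokes free surface problem without surface tension. We study what a small cost implies about the domain. Consider a fluid of given volume, held around a resting core by a nondegenerate confining potential, in any dimension $d\ge2$. The Kohn–Vogelius functional is shown to control the squared $H^{-1}$ distance to the equilibrium shape and the cube of the volume of the symmetric difference. One constant serves for all smooth domains in a fixed ball, whatever their topology, perimeter or curvature. The exponent three is optimal. In contrast, for arbitrary smooth data, every admissible domain is a limit of domains of the same volume along which the normal velocity functional tends to zero. With a perimeter penalty, the relaxation of this functional along uniformly bi-Lipschitz deformations is a Huber functional.

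*Key words and phrases.* Free surface flow, Shape optimization, Quantitative stability, Relaxation.

## 1. Introduction

A steady free surface carries one boundary condition too many, and it is often computed by minimizing the resulting mismatch over trial domains. For Stokes flow without surface tension, Kasumba [12] introduced three measures of the mismatch: an energy gap $J_1$ of Kohn–Vogelius type, a normal velocity functional $J_2$, and a normal stress functional $J_3$. He derived their shape gradients, compared them numerically, and left their well-posedness open. First order shape calculus for related formulations was developed in [2, 13]. In all these approaches the infimum runs over all sufficiently smooth domains. It is therefore natural to ask whether a domain of small cost must be close to a solution.

The usual tool for this question is the shape Hessian. For the Bernoulli problem, Eppler and Harbrecht [5, 6] showed that the Hessians of the Dirichlet tracking and Kohn–Vogelius functionals are coercive only in weak norms; see also [11]. Under suitable remainder estimates, coercivity yields stability among small smooth perturbations. Dambrine and Lamboley [4] give a general theory of this kind, and show that the conclusion can fail for rough perturbations. For Stokes flow, the closest estimate known to us is the $H^{-1/2}$ coercivity of the map from normal stress to normal velocity on a smooth graph domain [1, Lemma 3.10]. Its constant depends on the graph. None of these results controls a minimizing sequence that develops fingers, slits or cavities.

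We first prove a bound that does. It concerns a class of hydrostatic problems containing the first test problem of [12]. The core is at rest, the force derives from a potential satisfying hypothesis (H) below, and the trial domains $\Omega$ lie in a fixed ball and have the volume of the equilibrium $\Omega^*$. With $\alpha$ the viscosity, Theorem 4.1 gives

$$
|\Omega\,\triangle\,\Omega^*|^3+\|\chi_\Omega-\chi_{\Omega^*}\|_{H^{-1}(\mathbb R^d)}^2\le C\alpha J_1(\Omega),
$$

together with an $L^2$ estimate for the pressure. The constant does not involve the inf-sup, trace or extension constants of $\Omega$. The exponent three cannot be lowered. We are not aware of an earlier bound for these functionals that is uniform over all trial domains. The main step is to test the momentum balance with a quadratic function of a regularized pressure.

We then show that $J_2$ admits no such bound. Sliding a surface along the flow increases its area and preserves the flux through it, so the $L^2$ norm of the normal velocity can be made arbitrarily small near any shape. We compute the exact trade-off between $J_2$ and the perimeter along uniformly bi-Lipschitz deformations. The idea of diluting a surface density by wrinkling appears in work of Caroccia, Cristoferi and Dietrich on adatoms [3]. Here the density is not free, but is determined by the state equation.

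Section 2 fixes the setting, and Section 3 transfers the state equation to a fixed domain. The lower bound is proved in Section 4. Section 5 contains the examples and a comparison of the three functionals.

## 2. Problem set up

### 2.1. Notations

Let $d\ge2$ and let $\mathcal D\subset\mathbb R^d$ be an open ball. The core $K\subset\mathcal D$ is the closure of a smooth domain with connected boundary $\Gamma_D$. We put $U:=\mathcal D\setminus K$.

A connected set $\Omega=B\setminus K$ is *admissible* if $B$ is a smooth open set with $K\subset B\Subset\mathcal D$. Its free boundary $\Gamma_f:=\partial B$ may have any number of components. The area of $\Gamma_f$ is $P(\Omega)$, and $\mathbf n$ is the outward normal.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(U)$, and $\|\cdot\|_1$ for the norm of $H^1(U)$. The dual norm
$$\|\mu\|_{-1}:=\sup\{(\mu,v):\|v\|_1\le1\}$$
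is equivalent to the $H^{-1}(\mathbb R^d)$ norm of the extension of $\mu$ by zero. For $S=\Omega$ or $S=U$ we set
$$Z(S):=\{\mathbf v\in\mathbf H^1(S):\mathbf v=0\text{ on }\Gamma_D\}.$$

Let $\Lambda(\Omega)$ be the least constant such that each $\mathbf v\in Z(\Omega)$ has an extension $\tilde{\mathbf v}\in Z(U)$ with $\|\tilde{\mathbf v}\|_1\le\Lambda(\Omega)\|\nabla\mathbf v\|_{L^2(\Omega)}$. A *deformation* is a smooth diffeomorphism $T$ of $\mathbb R^d$ that equals the identity outside a compact subset of $U$. By a change of variables, $\Lambda(T(\Omega))$ is bounded in terms of $\Lambda(\Omega)$ and the Lipschitz constants of $T$ and $T^{-1}$.

### 2.2. State problem

Let $\alpha>0$, let $\mathbf f$ be smooth on $\overline{\mathcal D}$, and let $\mathbf g$ be smooth on $\Gamma_D$ with zero flux. The free surface problem of [12] is to find $\Omega$ and a solution of

$$
-\alpha\Delta\mathbf u+\nabla p=\mathbf f,\quad \operatorname{div}\mathbf u=0\quad\text{in }\Omega,\qquad \mathbf u=\mathbf g\quad\text{on }\Gamma_D, \tag{1}
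$$

such that $-p\mathbf n+\alpha\partial_{\mathbf n}\mathbf u=0$ and $\mathbf u\cdot\mathbf n=0$ on $\Gamma_f$.

On any admissible domain, let $(\mathbf u_N,p_N)$ solve (1) with $-p_N\mathbf n+\alpha\partial_{\mathbf n}\mathbf u_N=0$ on $\Gamma_f$. Let $(\mathbf u_D,p_D)$ solve (1) with $\mathbf u_D\cdot\mathbf n=0$ and with $\partial_{\mathbf n}\mathbf u_D$ normal on $\Gamma_f$. Both states are smooth up to the boundary. They are unique, apart from an additive constant in $p_D$.

### 2.3. Optimization problem

The three functionals are

$$
J_1=\frac\alpha2\int_\Omega|\nabla(\mathbf u_D-\mathbf u_N)|^2,\qquad
J_2=\frac12\int_{\Gamma_f}(\mathbf u_N\cdot\mathbf n)^2,\qquad
J_3=\frac12\int_{\Gamma_f}|-p_D\mathbf n+\alpha\partial_{\mathbf n}\mathbf u_D|^2 .
$$

We choose the constant in $p_D$ that minimizes $J_3$.

The lower bounds refer to a potential $\Phi$ with the following properties.

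**(H)** $\Phi\in C^\infty(\mathbb R^d)$ tends to $+\infty$ at infinity, $\Phi<0$ on $K$, $\nabla\Phi\neq0$ on $\{\Phi\ge0\}$, and $\Omega^*:=\{\Phi<0\}\setminus K$ is admissible.

The data are *hydrostatic* if (H) holds, $\mathbf f=-\nabla\Phi$ and $\mathbf g=0$. In that case $\Omega^*$ solves the free surface problem, with zero velocity and pressure
$$p^*:=\max(-\Phi,0).$$
Nearby level sets of $\Phi$ also give solutions, so the volume must be prescribed. Let $\mathcal A$ be the class of admissible domains with $|\Omega|=|\Omega^*|$.

With $\chi,\chi^*$ the characteristic functions of $\Omega,\Omega^*$, we measure the error in the shape by

$$
\mu:=\chi-\chi^*,\qquad A(\Omega):=|\Omega\,\triangle\,\Omega^*|,\qquad \mathcal E(\Omega):=\|\mu\|_{-1}^2+\|\mu\Phi\|^2 .
$$

For hydrostatic data, $\mathbf u_D=0$ and $p_D+\Phi$ is constant on every admissible domain. Hence

$$
2J_1=\alpha\int_\Omega|\nabla\mathbf u_N|^2=-\int_\Omega\nabla\Phi\cdot\mathbf u_N=-\int_{\Gamma_f}\Phi\,\mathbf u_N\cdot\mathbf n . \tag{2}
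$$

## 3. Weak formulation on a fixed domain

In Sections 3 and 4 we assume (H). The constants $c,C>0$ depend only on $K$, $\mathcal D$ and $\Phi$. We use two standard facts.

**(F1)** [10, Section III.3] On a bounded Lipschitz domain $S$, each $h\in L^2(S)$ of mean zero equals $\operatorname{div}\mathbf X$ for some $\mathbf X\in\mathbf H^1_0(S)$ with $\|\mathbf X\|_{H^1}\le C_S\|h\|_{L^2}$. Consequently, boundary data in $\mathbf H^{1/2}(\partial S)$ with zero total flux have a solenoidal $\mathbf H^1$ extension with the corresponding bound. Also, $\operatorname{div}:Z(U)\to L^2(U)$ has a bounded right inverse.

**(F2)** Let $H:=\{v\in H^1(U):v=0\text{ on }\partial\mathcal D\}$ and $\varphi\in H$. If $(\nabla\varphi,\nabla v)=(h,v)$ for all $v\in H$, then $\|\varphi\|_{H^2(U)}\le C\|h\|$ and $\partial_{\mathbf n}\varphi=0$ on $\Gamma_D$. If $(\nabla\varphi,\nabla v)=(\mathbf F,\nabla v)$ for all $v\in H$, then $\|\varphi\|_{L^\infty}\le C\|\mathbf F\|_{L^{2d}}$. The first statement is elliptic regularity, the two boundary parts being disjoint. The second is Stampacchia's estimate [14].

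**Definition 3.1.** A *balanced state* consists of a measurable set $\Omega\subset U$ with $|\Omega|=|\Omega^*|$, a scalar field $p$, a vector field $\mathbf b$ and a matrix field $G$. The three fields lie in $L^2(U)$, vanish outside $\Omega$, and satisfy

$$
(p,\operatorname{div}\mathbf X)=\ell(\mathbf X)+(\chi\nabla\Phi,\mathbf X)\quad\text{for all }\mathbf X\in Z(U), \tag{3}
$$

where $\ell(\mathbf X):=(G,\nabla\mathbf X)+(\mathbf b,\mathbf X)$.

For $\Omega\in\mathcal A$, the weak form of the Neumann problem says that

$$
p=\chi p_N,\qquad G=\alpha\chi\nabla\mathbf u_N,\qquad \mathbf b=-\chi(\mathbf f+\nabla\Phi) \tag{4}
$$

is a balanced state. For any balanced state we set

$$
q:=p-p^*,\qquad \sigma:=\|G\|+\|\mathbf b\|,\qquad M:=\|q\|+\sigma .
$$

Then $|\ell(\mathbf X)|\le\sigma\|\mathbf X\|_1$. Since $\nabla p^*=-\chi^*\nabla\Phi$, equation (3) becomes

$$
(q,\operatorname{div}\mathbf X)=\ell(\mathbf X)+(\mu\nabla\Phi,\mathbf X)\quad\text{for all }\mathbf X\in Z(U). \tag{5}
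$$

We next prepare the test fields. Fix $\delta>0$ such that $\{\Phi\ge-3\delta\}$ contains no critical point of $\Phi$ and does not meet $K$. On this set let $\mathbf e_0:=\nabla\Phi/|\nabla\Phi|^2$. The flow of $\mathbf e_0$ identifies the set with $\{\Phi=0\}\times[-3\delta,\infty)$. In particular, the domains

$$
\omega_\varepsilon:=\{\Phi<-\varepsilon\}\setminus K,\qquad 0<\varepsilon\le\delta,
$$

are smooth and diffeomorphic to $\Omega^*$, hence connected.

Let $\beta_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2\delta]$ and to $1$ on $[-\delta,\infty)$. Put

$$
\beta:=\beta_0(\Phi),\qquad \mathbf e:=\beta\,\mathbf e_0 .
$$

Extended by zero, $\mathbf e$ is smooth and vanishes near $K$. Moreover,

$$
\mathbf e\cdot\nabla\Phi=\beta,\qquad 0\le1-\beta\le p^*/\delta. \tag{6}
$$

## 4. Stability with respect to the domain

### 4.1. Control of the shape by the pressure

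**Lemma 4.1.** *Every balanced state satisfies $\|\mu\Phi\|+\|\mu\|_{-1}\le CM$ and $A^3\le C\|\mu\Phi\|^2$.*

*Proof.* On $\Omega^*\setminus\Omega$ we have $q=\Phi$, so this set contributes at most $\|q\|$ to $\|\mu\Phi\|$.

For the remaining part, take $\mathbf X=\Phi_+^2\mathbf e$ in (5), where $\Phi_+:=\max(\Phi,0)$. We have $|\mathbf X|+|\nabla\mathbf X|\le C\Phi_+$, and $q$, $G$, $\mathbf b$ vanish on $\{\Phi>0\}\setminus\Omega$. Therefore $\|\chi\Phi_+\|^2\le CM\|\chi\Phi_+\|$. This proves $\|\mu\Phi\|\le CM$.

For $v\in H^1(U)$, the choice $\mathbf X=v\mathbf e$ gives $|(\mu\beta,v)|\le CM\|v\|_1$. By (6), $|(\mu(1-\beta),v)|\le\delta^{-1}\|\mu\Phi\|\,\|v\|$. Hence $\|\mu\|_{-1}\le CM$.

Finally, $|U\cap\{|\Phi|<s\}|\le C_0s$ for all $s>0$. Taking $s=A/(2C_0)$, we see that

$$
|\Phi|\ge A/(2C_0)\ \text{ on a subset of }\Omega\,\triangle\,\Omega^*\text{ of measure at least }A/2. \tag{7}
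$$

The last assertion follows. ∎

It remains to prove $M\le C\sigma$. As in the quantitative isoperimetric inequality [9], we first reduce to small $A$ by compactness. The identification of the limit resembles the uniqueness argument for static compressible fluids in [8].

**Lemma 4.2.** *If a sequence of balanced states has $\sigma_k\to0$, then $A(\Omega_k)\to0$.*

*Proof.* It suffices to treat a subsequence along which $\chi_k\to\rho$ weakly-$*$ in $L^\infty(U)$. Then $0\le\rho\le1$ and $\int\rho=|\Omega^*|$.

By Rellich's theorem, the right-hand sides of (3) converge in the norm of $Z(U)^*$. By (F1), $p_k$ converges strongly in $L^2(U)$ to some $p$. Passing to the limit in $p_k(1-\chi_k)=0$ gives $p(1-\rho)=0$.

Extend $p$ and $\rho$ by zero outside $\mathcal D$. The test fields in (3) are unrestricted on $\partial\mathcal D$, so

$$
\nabla p=-\rho\nabla\Phi\quad\text{in }\mathbb R^d\setminus K. \tag{8}
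$$

In particular $p$ is continuous there.

Suppose that $p(x_0)\ne0$ at a point with $\Phi(x_0)>0$. Let $O$ be the component of $\{p\neq0\}$ containing $x_0$. On $O$ we have $\rho=1$, so $p=s-\Phi$ for a constant $s$. By continuity, $O$ is both open and relatively closed in $\{\Phi\ne s\}\setminus K$. It is thus a component of that set. There are two cases.

- If $s<\Phi(x_0)$, then $O$ contains the forward trajectory of $\mathbf e_0$ from $x_0$. This trajectory is unbounded, whereas $p=0$ outside $\mathcal D$.
- If $s>\Phi(x_0)$, then $O$ contains the backward trajectory down to the level $-\delta$. Hence it contains the connected set $\Omega^*$. It also contains a neighborhood of $x_0$, so $\int\rho>|\Omega^*|$.

Both cases are impossible. Thus $p=0$ on $\{\Phi>0\}$, and (8) gives $\rho=0$ there. By the volume constraint, $A(\Omega_k)=2\int_{\{\Phi>0\}}\chi_k\to0$. ∎

### 4.2. Estimate of the pressure

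In the next two lemmas we consider a balanced state with $A\le1$ and write

$$
\lambda:=A^{1/(2d)},\qquad R:=\sigma+\lambda M\le2M .
$$

Hölder's inequality and the embedding $H^1(U)\subset L^{2d/(d-1)}(U)$ give $\|\mu\mathbf Y\|\le C\lambda\|\mathbf Y\|_1$. Since $|\mu|=\mu^2$, Lemma 4.1 shows that every $\mathbf Y\in\mathbf H^1(U)$ vanishing outside $\omega_\varepsilon$ satisfies

$$
|(\mu\nabla\Phi,\mathbf Y)|\le\frac C\varepsilon\|\mu\Phi\|\,\|\mu\mathbf Y\|\le\frac C\varepsilon\lambda M\|\mathbf Y\|_1. \tag{9}
$$

**Lemma 4.3.** *For $0<\varepsilon<\delta$ we have $\|q\|_{L^2(\omega_\varepsilon)}\le C_\varepsilon R$.*

*Proof.* Let $\bar q$ be the mean of $q$ on $\omega_\varepsilon$. By (F1), choose $\mathbf X\in\mathbf H^1_0(\omega_\varepsilon)$ with $\operatorname{div}\mathbf X=q-\bar q$. Then (5) and (9) give
$$\|q-\bar q\|_{L^2(\omega_\varepsilon)}\le C_\varepsilon R.$$

The mean is controlled by the volume constraint. Integrating along the trajectories of $\mathbf e_0$, we find a smooth function $a>0$ on $\{\Phi\ge-3\delta\}$ with $\operatorname{div}(a\mathbf e_0)=0$ and $a=1$ on $\{\Phi=0\}$. The field $\mathbf X_0:=a\mathbf e$ has divergence $a\beta_0'(\Phi)$. This function vanishes outside $\omega_\varepsilon$ and has positive integral.

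We also have $|\mathbf X_0\cdot\nabla\Phi-1|\le C|\Phi|$ on $U$. Since $\int\mu=0$, equation (5) yields

$$
|(q,\operatorname{div}\mathbf X_0)|\le C\sigma+C\int_U|\mu\Phi|\le C\sigma+CA^{1/2}\|\mu\Phi\|\le CR .
$$

Together with the estimate for $q-\bar q$, this gives $|\bar q|\le C_\varepsilon R$. ∎

To reach the free surface we need a test field that depends on $q$. Since $q$ is not weakly differentiable, we replace it by the solution $Q\in H$ of

$$
(\nabla Q+\mu\nabla\Phi,\nabla v)=0\quad\text{for all }v\in H. \tag{10}
$$

**Lemma 4.4.** *The functions $Q$ and $W:=Q^2+2p^*Q$ satisfy*

$$
\|Q\|_{L^\infty}\le C\lambda,\qquad\|q-Q\|\le CR,\qquad\|Q\|+\|W\|_1\le CM .
$$

*Proof.* The first bound follows from (F2), because $\|\mu\|_{L^{2d}}=\lambda$.

For the second, let $\varphi\in H$ solve $\Delta\varphi=q-Q$ with $\partial_{\mathbf n}\varphi=0$ on $\Gamma_D$. By (F1) there is a solenoidal $\mathbf Y\in\mathbf H^1(U)$ that vanishes outside $\omega_\delta$ and equals $\nabla\varphi$ on $\Gamma_D$. By (F1) and (F2),
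$$\|\nabla\varphi\|_1+\|\mathbf Y\|_1\le C\|q-Q\|.$$
Green's formula and (10) give $(Q,\Delta\varphi)=(\mu\nabla\Phi,\nabla\varphi)$. Subtracting this from (5) with $\mathbf X=\nabla\varphi-\mathbf Y$, and using (9), we obtain

$$
\|q-Q\|^2=\ell(\nabla\varphi-\mathbf Y)-(\mu\nabla\Phi,\mathbf Y)\le CR\|q-Q\| .
$$

This proves the second bound, and hence also $\|Q\|\le CM$.

Since $Q$ is bounded, we may take $v=Q^3$ in (10). This gives $\|Q\nabla Q\|\le C\|Q\|$. The choice $v=(p^*)^2Q$ gives

$$
\|p^*\nabla Q\|^2\le C\big(\|Q\|+\|\mu p^*\|\big)\|p^*\nabla Q\|+C\|\mu p^*\|\,\|Q\| .
$$

By Lemma 4.1, $\|\mu p^*\|\le CM$, so $\|p^*\nabla Q\|\le CM$. The bound on $W$ now follows from $|W|\le C|Q|$ and
$$\nabla W=2Q\nabla Q+2p^*\nabla Q+2Q\nabla p^*.\qquad∎$$

**Proposition 4.1.** *Every balanced state satisfies $\|q\|\le C\sigma$.*

*Proof.* Suppose first that $A\le1$. Take $\mathbf X=W\mathbf e$ in (5) and replace $q$ by $Q$. Lemma 4.4 gives

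$$
\Big|(Q,\operatorname{div}(W\mathbf e))-\int_U\beta\mu W\Big|\le CRM. \tag{11}
$$

We integrate by parts twice. No boundary terms arise, since $Q=0$ on $\partial\mathcal D$ and $\mathbf e=0$ near $K$. Using $\mathbf e\cdot\nabla p^*=-\beta\chi^*$, we find

$$
\begin{aligned}
(Q,\operatorname{div}(W\mathbf e))&=-\int_U\mathbf e\cdot\Big(\tfrac13\nabla(Q^3)+p^*\nabla(Q^2)\Big)\\
&=\int_U\Big(\tfrac13Q^3+p^*Q^2\Big)\operatorname{div}\mathbf e-\int_U\beta\chi^*Q^2 .
\end{aligned}
$$

Moreover $\int_U|Q|^3\le C\lambda M^2\le CRM$. Hence (11) implies

$$
\int_U\beta\,(\chi^*Q^2+\mu W)\le C\int_Up^*Q^2+CRM. \tag{12}
$$

Outside $\Omega^*$ we have $W=Q^2$. Outside $\Omega$ we have $p=0$, so that $q=-p^*$ and $W=(Q-q)^2-(p^*)^2$. These two observations give the pointwise inequality

$$
\chi^*Q^2+\mu W=Q^2-(1-\chi)W\ \ge\ Q^2-(Q-q)^2. \tag{13}
$$

Insert (13) into (12), and use (6) and $\|Q-q\|^2\le CRM$. This yields

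$$
\|Q\|^2\le C_1\int_Up^*Q^2+CRM .
$$

Fix $\varepsilon:=\min\{\delta/2,1/(2C_1)\}$. Outside $\omega_\varepsilon$ we have $C_1p^*\le\frac12$, so that part of the integral is absorbed on the left. By Lemmas 4.3 and 4.4, the part over $\omega_\varepsilon$ is at most $CR^2$. Thus $\|Q\|^2\le CRM$.

Since $M\le\|Q\|+CR$, it follows that $M^2\le CRM$, that is,

$$
M\le C_2\big(\sigma+A^{1/(2d)}M\big).
$$

Therefore $M\le2C_2\sigma$ whenever $A\le A_0:=\min\{1,(2C_2)^{-2d}\}$.

By Lemma 4.2 there is $\sigma_0>0$ such that every state with $A>A_0$ has $\sigma\ge\sigma_0$. For such states, (5) and (F1) give $\|q\|\le C(\sigma+1)\le C(1+\sigma_0^{-1})\sigma$. ∎

### 4.3. Coercivity of $J_1$

**Theorem 4.1.** *Assume (H) and $\mathbf g=0$. There is $C=C(K,\mathcal D,\Phi)$ such that, for every $\alpha>0$, every smooth $\mathbf f$ and every $\Omega\in\mathcal A$,*

$$
A(\Omega)^3+\mathcal E(\Omega)+\|\chi p_N-p^*\|^2\le C\Big(\alpha J_1(\Omega)+\|\mathbf f+\nabla\Phi\|^2_{L^2(\Omega)}\Big). \tag{14}
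$$

*For hydrostatic data,*

$$
C^{-1}\mathcal E(\Omega)\le\alpha J_1(\Omega)\le C\Lambda(\Omega)^2\,\mathcal E(\Omega). \tag{15}
$$

*Proof.* Apply Lemma 4.1 and Proposition 4.1 to the state (4). They bound the left-hand side of (14) by $C\sigma^2$. By the triangle inequality,

$$
\sigma\le(2\alpha J_1)^{1/2}+\alpha\|\nabla\mathbf u_D\|_{L^2(\Omega)}+\|\mathbf b\| .
$$

To estimate $\mathbf u_D$ we use a classical identity for solenoidal fields,
$$\operatorname{div}\big((x\cdot\mathbf u_D)\mathbf u_D\big)=|\mathbf u_D|^2+x\cdot(\mathbf u_D\cdot\nabla)\mathbf u_D.$$
Since $\mathbf u_D\cdot\mathbf n=0$ on $\partial\Omega$, integration gives $\|\mathbf u_D\|_{L^2(\Omega)}\le C\|\nabla\mathbf u_D\|_{L^2(\Omega)}$, with $C$ depending only on $\mathcal D$. The energy identity
$$\alpha\int_\Omega|\nabla\mathbf u_D|^2=\int_\Omega(\mathbf f+\nabla\Phi)\cdot\mathbf u_D$$
then gives $\alpha\|\nabla\mathbf u_D\|_{L^2(\Omega)}\le C\|\mathbf b\|$. This proves (14) and the lower bound in (15).

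For the upper bound, extend $\mathbf u_N$ to $\tilde{\mathbf u}\in Z(U)$ as in the definition of $\Lambda(\Omega)$. The field $\Phi\tilde{\mathbf u}$ vanishes on $\partial\Omega^*$, so (2) gives

$$
\alpha\|\nabla\mathbf u_N\|^2_{L^2(\Omega)}=-\int_U\mu\operatorname{div}(\Phi\tilde{\mathbf u})=-(\mu,\nabla\Phi\cdot\tilde{\mathbf u})-(\mu\Phi,\operatorname{div}\tilde{\mathbf u}).
$$

The right-hand side is at most $C\mathcal E^{1/2}\Lambda\|\nabla\mathbf u_N\|_{L^2(\Omega)}$, and (15) follows. ∎

**Remark 4.1.** By (15), for hydrostatic data $\alpha J_1$ is equivalent to the purely geometric quantity $\mathcal E$ on every uniformly bi-Lipschitz family in $\mathcal A$. Estimate (14) also covers fluids stirred by a small extra force. It places all exact and approximate solutions in $\mathcal A$ near $\Omega^*$, without assuming that an exact solution exists.

The theorem also gives a rate for the iteration that moves the boundary with the fluid, in its continuous-time form.

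**Corollary 4.1.** *Let the data be hydrostatic. Suppose that $\Omega(t)\in\mathcal A$, $0\le t<T$, is a smooth family whose free boundary moves with normal velocity $\mathbf u_N\cdot\mathbf n$. Then $A(\Omega(t))\le C\alpha/t$ for $0<t<T$, with $C$ independent of $\Omega(0)$ and $T$.*

*Proof.* Let $F:=\int_U\mu\Phi=\int_U|\mu\Phi|$. By (2), $F'=-2J_1$. By (14),
$$F\le A^{1/2}\|\mu\Phi\|\le C(\alpha J_1)^{2/3}.$$
Hence $F'\le-c\alpha^{-1}F^{3/2}$, and so $F(t)\le C\alpha^2t^{-2}$. Finally, (7) gives $A^2\le CF$. ∎

## 5. Examples and comparison of the cost functionals

### 5.1. Example 1: the exponent three is optimal

**Proposition 5.1.** *For any hydrostatic data there is a sequence $\Omega_h\in\mathcal A$, $h\to0$, of uniformly bi-Lipschitz deformations of $\Omega^*$ such that*
$$A(\Omega_h)=ch,\qquad C^{-1}h^3\le\alpha J_1(\Omega_h)\le Ch^3.$$

*Proof.* Near a point of $\{\Phi=0\}$, choose coordinates in which $\Omega^*$ is given by $x_d<\gamma(x')$, for $x'$ in a neighborhood of $[0,r]^{d-1}$. Fix a nonzero $\psi\in C_c^\infty((0,1)^{d-1})$ with mean zero and $|\psi|\le1$. For $h=r/m$, with $m$ a large integer, put

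$$
\psi_h(x'):=h\sum_{j\in\{0,\dots,m-1\}^{d-1}}\psi(x'/h-j).
$$

Define $\Omega_h$ by replacing $\gamma$ with $\gamma+\psi_h$. Then $\Omega_h\in\mathcal A$ and $A(\Omega_h)=hr^{d-1}\int|\psi|$.

The domain $\Omega_h$ is the image of $\Omega^*$ under
$$x\mapsto\big(x',\,x_d+\psi_h(x')\,\zeta(x_d-\gamma(x'))\big),$$
where $\zeta$ is a fixed cutoff with small support and $\zeta(0)=1$. These maps are uniformly bi-Lipschitz, so $\Lambda(\Omega_h)\le C$.

Since $|\Phi|\le Ch$ on the support of $\mu$, we have $\|\mu\Phi\|^2\le Ch^3$. Moreover, $\mu$ is supported in the disjoint cells
$$\{x'\in h(j+(0,1)^{d-1}),\ |x_d-\gamma(x')|<2h\},$$
and has mean zero on each of them. Poincaré's inequality on the cells gives $|(\mu,v)|\le Ch\|\mu\|\,\|\nabla v\|$. Thus $\|\mu\|_{-1}^2\le Ch^3$. The assertion now follows from Theorem 4.1. ∎

### 5.2. Example 2: false minimizing sequences for $J_2$

The data $\mathbf f,\mathbf g$ are now arbitrary as in Section 2.2. Fix an admissible $\Omega$ and write $\mathbf u:=\mathbf u_N(\Omega)$ and $w:=\mathbf u\cdot\mathbf n$. Fix also a field $\boldsymbol\nu\in C_c^\infty(U)^d$ with $|\boldsymbol\nu|\le1$ and $\boldsymbol\nu=\mathbf n$ on $\Gamma_f$.

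We write $\Omega_k\rightharpoonup\Omega$ if $\Omega_k=T_k(\Omega)$ for uniformly bi-Lipschitz deformations $T_k$ that converge uniformly to the identity. Let $\mathbf u_k:=\mathbf u_N(\Omega_k)$, and let $\Gamma_k$ be the free boundary of $\Omega_k$, with normal $\mathbf n_k$.

**Lemma 5.1.** *If $\Omega_k\rightharpoonup\Omega$, then $\chi_k\mathbf u_k\to\chi\mathbf u$ in $L^2(U)$ and $\mathbf u_k\circ T_k\to\mathbf u$ in $L^2(\Gamma_f)$.*

*Proof.* Let $\mathbf g_0\in\mathbf H^1(U)$ be a solenoidal extension of $\mathbf g$. Test the equation for $\mathbf u_k$ with $\mathbf u_k-\mathbf g_0$. Since $\Lambda(\Omega_k)$ is bounded, the $\mathbf u_k$ have extensions $\tilde{\mathbf u}_k$ that are bounded in $\mathbf H^1(U)$. Let $\tilde{\mathbf u}$ be the weak limit of a subsequence. As $\chi_k\to\chi$ almost everywhere, $\tilde{\mathbf u}$ is solenoidal in $\Omega$.

Every solenoidal $\mathbf v\in Z(\Omega)$ extends to a field that is solenoidal in an outer collar of $\Gamma_f$ as well. To see this, apply (F1) on each component of the collar, with outer boundary values that balance the flux. For large $k$ the extension is a solenoidal test field on $\Omega_k$. Passing to the limit in the weak formulation gives $\tilde{\mathbf u}=\mathbf u$ in $\Omega$.

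The first assertion follows from Rellich's theorem. The fields $\tilde{\mathbf u}_k\circ T_k$ are bounded in $\mathbf H^1(\Omega)$ and converge to $\mathbf u$ in $L^2(\Omega)$. Compactness of the trace map gives the second assertion. ∎

**Proposition 5.2.** *Let $t>0$ and $\theta:=\max\{1,|w|/t\}$. There is a sequence $\Omega_k\rightharpoonup\Omega$ with $|\Omega_k|=|\Omega|$ such that*

$$
P(\Omega_k)\to\int_{\Gamma_f}\theta,\qquad J_2(\Omega_k)\to\frac12\int_{\Gamma_f}\frac{w^2}{\theta}. \tag{16}
$$

*Proof.* For any sequence $\Omega_k\rightharpoonup\Omega$, put $\mathbf N_k:=(\det DT_k)\,DT_k^{-\mathsf T}\mathbf n$ on $\Gamma_f$. Its length is bounded above and away from zero. A change of variables and Lemma 5.1 give

$$
P(\Omega_k)=\int_{\Gamma_f}|\mathbf N_k|,\qquad J_2(\Omega_k)=\frac12\int_{\Gamma_f}\frac{(\mathbf u\cdot\mathbf N_k)^2}{|\mathbf N_k|}+o(1).
$$

It is therefore enough to arrange that $|\mathbf N_k|\to\theta$ and $\mathbf u\cdot\mathbf N_k\to w$ in measure. In this proof, constants may depend on $\Omega$, $\mathbf u$ and $t$.

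*Choice of patches.* Let $S:=\{x\in\Gamma_f:|w|>t\}$ and let $\eta>0$ be small. By Vitali's covering theorem there are finitely many disjoint closed balls $B_j\subset U$, with centers $x_j\in S$ and radii at most $\eta$, and cutoffs $0\le\zeta_j\le1$ supported in their interiors, with the following properties. Each $B_j\cap\Gamma_f$ lies in $S$, and the sets $\{\zeta_j=1\}$ cover $S$ up to area $\eta$.

Put $\mathbf V_j:=\mathbf u(x_j)$ and choose a unit vector $\boldsymbol\xi_j\perp\mathbf V_j$. For small $\eta$ we have $\mathbf V_j\cdot\mathbf n\ne0$ on $B_j\cap\Gamma_f$. Hence $\boldsymbol\xi_j$ is nowhere normal to that patch.

*Choice of profiles.* Since $\theta(x_j)>1$, the equation

$$
|\mathbf n(x_j)-\tau w(x_j)\boldsymbol\xi_j|=\theta(x_j) \tag{17}
$$

has roots $\tau_j^-<0<\tau_j^+$. They satisfy $|\tau_j^\pm|\le(\theta(x_j)+1)/|w(x_j)|\le2/t$. Mollify a periodic step function of mean zero with these two values, and integrate. This gives a smooth $1$-periodic function $s_j$ with $\tau_j^-\le s_j'\le\tau_j^+$, such that $s_j'\in\{\tau_j^-,\tau_j^+\}$ outside a set of length $\eta$ in each period.

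*The deformation.* Define

$$
T_k(x):=x+\frac1k\sum_j\zeta_j(x)\,s_j(k\boldsymbol\xi_j\cdot x)\,\mathbf V_j .
$$

On $B_j$, with $\tau:=\zeta_js_j'(k\boldsymbol\xi_j\cdot x)$, we have
$$DT_k=I+\tau\mathbf V_j\boldsymbol\xi_j^{\mathsf T}+O_\eta(1/k).$$
The leading matrix has determinant one and inverse $I-\tau\mathbf V_j\boldsymbol\xi_j^{\mathsf T}$. For large $k$, the map $T_k$ is thus a proper local diffeomorphism of $\mathbb R^d$, hence a deformation. Its bi-Lipschitz constants are bounded independently of $\eta$.

On $B_j\cap\Gamma_f$ we obtain

$$
\mathbf N_k=\mathbf n-\tau(\mathbf V_j\cdot\mathbf n)\boldsymbol\xi_j+O_\eta(1/k),\qquad \mathbf V_j\cdot\mathbf N_k=\mathbf V_j\cdot\mathbf n+O_\eta(1/k). \tag{18}
$$

Outside the balls, $\mathbf N_k=\mathbf n$.

The function $\boldsymbol\xi_j\cdot x$ has no critical point on $B_j\cap\Gamma_f$. By the coarea formula and the Riemann–Lebesgue lemma, $k\boldsymbol\xi_j\cdot x$ becomes equidistributed modulo one there. Hence (17) and (18) show that, for large $k$,
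$$|\mathbf N_k|=\theta+O(\eta),\qquad\mathbf u\cdot\mathbf N_k=w+O(\eta)$$
outside a subset of $\Gamma_f$ of area $O(\eta)$. A diagonal sequence with $\eta\to0$ satisfies (16).

*The volume.* We have $|\Omega_k|\to|\Omega|$. The function $s\mapsto|(\mathrm{Id}+s\boldsymbol\nu)(\Omega_k)|$ has derivative $\int_{\Omega_k}\operatorname{div}\boldsymbol\nu\to P(\Omega)>0$ at zero, and its second derivative is uniformly bounded near zero. Composing $T_k$ with $\mathrm{Id}+s_k\boldsymbol\nu$, for suitable $s_k\to0$, restores the volume without changing the limits. ∎

**Theorem 5.1.** *Let the data be as in Section 2.2 and let $\Omega$ be admissible.*

*(i) There are deformations $T_k$, converging uniformly to the identity, such that $|T_k(\Omega)|=|\Omega|$ and $J_2(T_k(\Omega))\to0$.*

*(ii) For every $t>0$,*

$$
\min_{\Omega_k\rightharpoonup\Omega}\ \liminf_{k\to\infty}\Big(J_2(\Omega_k)+\frac{t^2}2P(\Omega_k)\Big)=\int_{\Gamma_f}H_t(\mathbf u_N\cdot\mathbf n)+\frac{t^2}{2}P(\Omega),
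$$

*where $H_t$ is the Huber function*

$$
H_t(z):=\begin{cases}z^2/2,&|z|\le t,\\ t|z|-t^2/2,&|z|>t.\end{cases}
$$

*The minimum is attained by a sequence of constant volume.*

*Proof.* The limit of $J_2$ in (16) is at most $\frac t2\int_{\Gamma_f}|w|$. A diagonal sequence with $t\to0$ proves (i).

We have $\frac12(w^2/\theta+t^2\theta)=H_t(w)+t^2/2$. So the sequence of Proposition 5.2 attains the value stated in (ii).

Conversely, let $\Omega_k\rightharpoonup\Omega$, and let $\varphi\in C_c^\infty(U)$ satisfy $|\varphi|\le t$. On $\Gamma_k$,

$$
\tfrac12(\mathbf u_k\cdot\mathbf n_k)^2+\tfrac12t^2\ge\Big(\varphi\mathbf u_k+\tfrac12(t^2-\varphi^2)\boldsymbol\nu\Big)\cdot\mathbf n_k .
$$

Integrate over $\Gamma_k$, and apply the divergence theorem and Lemma 5.1. The lower limit in (ii) is then at least
$$\int_{\Gamma_f}\Big(\varphi w+\tfrac12(t^2-\varphi^2)\Big).$$
Letting $\varphi$ tend to $\max\{-t,\min\{w,t\}\}$ on $\Gamma_f$ completes the proof. ∎

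In particular, the infimum of $J_2$ at any admissible volume is zero, whether or not the free surface problem has a solution. Combining the two theorems gives the exact order of this degeneration over all of $\mathcal A$.

**Corollary 5.1.** *Let the data be hydrostatic. There is $C=C(K,\mathcal D,\Phi)$ such that*

$$
A(\Omega)^6\le C\alpha^2P(\Omega)J_2(\Omega)\quad\text{for all }\Omega\in\mathcal A. \tag{19}
$$

*Moreover, fix $\Omega_0\in\mathcal A$ and $0<a<A(\Omega_0)$. As $L\to\infty$, the quantity*
$$\inf\{J_2(\Omega):\Omega\in\mathcal A,\ A(\Omega)\ge a,\ P(\Omega)\le L\}$$
*lies between two positive multiples of $1/L$.*

*Proof.* By (2) and the Cauchy–Schwarz inequality, $J_1^2\le CPJ_2$. Theorem 4.1 now gives (19), and with it the lower bound on the infimum.

For the upper bound, let $m:=\int_{\Gamma_f}|w|$, computed on $\Omega_0$. By (19), $m>0$. For $L>2P(\Omega_0)$, apply Proposition 5.2 to $\Omega_0$ with $t=2m/L$. The limit of the perimeters is at most $P(\Omega_0)+L/2<L$. The limit of $J_2$ is at most $m^2/L$. Finally, $A(\Omega_k)\to A(\Omega_0)>a$. ∎

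### 5.3. Example 3: the circular core

In the first test problem of [12], $d=2$, $K=\{|x|\le0.4\}$, $\mathbf f=-10x$ and $\mathbf g=0$. These data are hydrostatic with $\Phi=5(|x|^2-r_*^2)$, where $r_*>0.4$ is fixed by the volume and $\mathcal D$ is any ball containing $\{|x|\le r_*\}$. For this problem we can also treat $J_3$.

**Proposition 5.3.** *For these data, $A(\Omega)^2\le\frac{8\pi}5J_3(\Omega)$ for all $\Omega\in\mathcal A$. The exponent two cannot be lowered.*

*Proof.* We have $J_3=\frac12\int_{\Gamma_f}(\Phi-s)^2$ for some constant $s$. Let $\Omega^s:=\{\Phi<s\}\setminus K$. Let $m(\vartheta)$ be the maximum of $|\Phi-s|$ over the points of $\Gamma_f$ with polar angle $\vartheta$.

Each point of $\Omega\setminus\Omega^s$ has a point of $\Gamma_f$ farther out on its ray. Each point of $\Omega^s\setminus\Omega$ has one on the segment joining it to $K$. Hence $|\Phi-s|\le m(\vartheta)$ on $\Omega\triangle\Omega^s$. Since $r\,dr=d\Phi/10$,
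$$|\Omega\triangle\Omega^s|\le\frac15\int_0^{2\pi}m\,d\vartheta.$$

The sets $\Omega^s$ and $\Omega^*$ are nested and $|\Omega|=|\Omega^*|$. Therefore $A\le2|\Omega\triangle\Omega^s|$. Also $\int_0^{2\pi}m^2\,d\vartheta\le2J_3/0.4=5J_3$. Altogether,
$$A^2\le\frac4{25}\cdot2\pi\cdot5J_3=\frac{8\pi}5J_3.$$

For the domains of Proposition 5.1, $J_3\le\frac12\int_{\Gamma_f}\Phi^2\le Ch^2$, while $A=ch$. This proves the last assertion. ∎

For this test problem, the error bounds valid on all of $\mathcal A$ are as follows.

| Functional | Bound on $A(\Omega)$ as the cost tends to zero |
|---|---|
| Normal stress $J_3$ | $CJ_3^{1/2}$, with optimal exponent |
| Energy gap $J_1$ | $C(\alpha J_1)^{1/3}$, with optimal exponent |
| Normal velocity $J_2$ | No bound that tends to zero |

The iteration counts in [12] suggested that $J_2$ is the most sensitive of the three functionals and $J_3$ the least. As certificates of accuracy they rank in the opposite order. This does not contradict those computations, which concern one descent path from a smooth initial shape. It agrees with the preference for Neumann tracking found for the Bernoulli problem in [7].

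## Conclusions

For hydrostatic data satisfying (H), the energy gap is coercive over all smooth domains of the prescribed volume in a fixed ball. It controls the pressure error and the $H^{-1}$ error of the shape quadratically, and the symmetric difference with the optimal exponent three. For all smooth data, the normal velocity functional has minimizing sequences that converge to any prescribed admissible domain.

The constant in Theorem 4.1 is not explicit, because Lemma 4.2 uses compactness. Finding its best value, and proving global coercivity around a solution with nonzero velocity, are left open.
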